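# THE CURSE OF DIMENSIONALITY FOR ℓ₁-MINIMIZATION ON ARBITRARY COLLOCATION NODES

Claude

*Autonomous unpublished manuscript*

The known guarantees for ℓ₁-minimization in the Legendre basis of total degree $P$ in $d$ variables use a number of nodes that is exponential in $\min(d,P)$. We prove that no choice of nodes removes this growth. The result is part of a dichotomy for the tensor orthonormal polynomials of a univariate measure that is Gaussian or has compact infinite support. If all univariate basis polynomials have modulus one at a common point, then $(1+dP)^s$ nodes suffice to recover every $s$-sparse expansion. Otherwise, recovering even the one-sparse expansions requires $c_1e^{c_2\min(d,P)}$ nodes, with constants $c_1,c_2>0$ depending only on the measure. The same growth is then forced on every deterministic algorithm that satisfies the standard compressive sensing error bound for all targets. The second alternative includes the Legendre and Hermite bases. For Legendre polynomials with $d\ge P$, the failure is complete: on at most $e^{cP}$ nodes, with $c$ small, the minimizer is exponentially close to zero for every target of degree at most $P/2$. The constants are not optimized.

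**KEY WORDS:** *stochastic collocation, ℓ₁-minimization, orthogonal polynomials, curse of dimensionality, moment matrices*

## 1. INTRODUCTION

Each node of a stochastic collocation method costs one deterministic simulation, so the number of nodes decides whether a polynomial chaos expansion can be computed. Doostan and Owhadi [1] proposed reducing this number by ℓ₁-minimization. In the trigonometric basis, an $s$-sparse expansion among $M$ candidates is recovered from $s$ times a power of $\log M$ nodes, in any dimension.

For algebraic polynomials the known bounds are much larger. Building on Rauhut and Ward [2], Yan, Guo, and Xiu [3] studied Legendre expansions of total degree $P$ in $d$ variables. They proved recovery from

$$N\gtrsim 3^P s\log^3(s)\log M \qquad\text{or}\qquad N\gtrsim 2^d s\log^3(s)\log M \tag{1}$$

random nodes. The first bound is for uniform nodes and $d\ge P$. The second is for Chebyshev nodes with preconditioning. Thus the better design depends on the regime, and neither bound is polynomial when $d$ and $P$ grow together.

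Much later work has sought better nodes, including coherence-optimal sampling [4] and sampling from equilibrium measures [5]. Adcock, Cardenas, Dexter, and Moraga [6, Question 3] ask whether some sampling measure achieves a complexity linear in $s$ up to logarithms. They point out that the measure minimizing the coherence bound does not do so in general. Weighted minimization avoids the exponential factor when the support is a lower set [7, 8], but this restricts the target. All these results are sufficient conditions. Adcock [9] exhibited an aliasing phenomenon for unweighted minimization over an infinite basis. In a fixed space of dimension $M$, the only lower bounds we know for arbitrary nodes are those for arbitrary matrices, of order $s\log(eM/s)$ [10].

This paper shows that the exponential growth in (1) cannot be avoided, and it identifies the cause. Call $z_*$ a *flat point* if every univariate basis polynomial has modulus one at $z_*$. For a measure that is Gaussian or has compact infinite support, we prove the following (Theorem 6).

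- With a flat point, $(1+dP)^s$ explicit nodes recover all $s$-sparse expansions.
- Without one, exponentially many nodes in $\min(d,P)$ are needed already for $s=1$. This holds for ℓ₁-minimization on every node set. It also holds for every deterministic algorithm, adaptive or not, that satisfies the error estimate of [3] for all targets.

The dichotomy extends to product weights of slow growth. Without weights, no symmetric measure has a flat point. For the Legendre basis we also find the sharp rate at which the minimizer collapses to zero (Theorem 7).

The difficulty is that the nodes are arbitrary. A dimension count gives nothing, because $2s$ generic values determine an $s$-sparse polynomial. Bounds on the entries of the interpolation matrix do not suffice either, because differences of clustered values give derivatives, and values on a line can be extrapolated. We therefore count nodes through the rank of a moment matrix, and we replace that rank by a Schatten quasi-norm with a very small exponent. This quantity tolerates the errors made when cutoff functions are replaced by polynomials of bounded degree.

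Several ingredients come from earlier work. Rank bounds for moment matrices are classical in cubature [11]. Matrix methods have recently given exponential lower bounds for integration [12–14]; the closest ones [13, 14] use rank-one matrix functions and the trace norm. Splitting the nodes one coordinate at a time recalls the decomposable kernels of [15]. Lemma 3 adapts the classical fact that points are sets of spectral synthesis for the Wiener algebra. To our knowledge, the inequality of Theorem 4 and its consequences are new.

Section 2 fixes the setting, Section 3 contains the results and their proofs, and Section 4 gives examples. Section 5 summarizes the conclusions and their limits.

## 2. STOCHASTIC COLLOCATION: THE SETUP

The random inputs are independent, with a common distribution $\nu$ on an interval $I$. We treat two cases.

- **(B)** $I=[-1,1]$, and $\nu$ is any probability measure on $I$ with infinite support.
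- **(G)** $I=\mathbb R$, and $\nu$ is the standard Gaussian measure.

### 2.1 Polynomial Spaces

As in [3], $W_P^d$ is the space of polynomials in $d$ variables of total degree at most $P$, and $M=\binom{P+d}{d}$ is its dimension. The space of polynomials in $m$ variables of degree at most $n$ in each variable is $Z_n^m$. We regard $Z_n^m$ as a subspace of $W_P^d$ when $m\le d$ and $nm\le P$.

### 2.2 Orthogonal Polynomials and Weights

Let $\varphi_0=1,\varphi_1,\dots$ be the orthonormal polynomials of $\nu$, with positive leading coefficients. Fix weights $\omega_j>0$ with $\omega_0=1$, and put

$$\psi_j=\varphi_j/\omega_j,\qquad \Psi_{\mathbf k}(z)=\prod_i\psi_{k_i}(z_i).$$

For $g=\sum c_{\mathbf k}\Psi_{\mathbf k}$ we write $\|g\|_1=\sum|c_{\mathbf k}|$. The choice $\omega\equiv1$ gives the usual ℓ₁-norm in the orthonormal basis, and other choices give weighted norms. For a univariate $g\in L^2(\nu)$ we use the consistent definition $\|g\|_1=\sum_j\omega_j|\int g\varphi_j\,d\nu|$.

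The weights are *admissible* if $\omega_j\le C(1+j)^\gamma$, where $0\le\gamma<1/2$ in case (B) and $0\le\gamma<1/4$ in case (G). In particular, $\omega\equiv1$ is admissible.

## 3. STOCHASTIC COLLOCATION VIA ℓ₁-MINIMIZATION

Given $N\ge1$ nodes $z^{(1)},\dots,z^{(N)}$, let $\mathbf A=(\Psi_{\mathbf k}(z^{(i)}))_{i\le N,\,|\mathbf k|\le P}$. For a target with coefficient vector $\tilde{\mathbf c}$, the method solves

$$\min\|\mathbf c\|_1\qquad\text{subject to}\quad\mathbf A\mathbf c=\mathbf A\tilde{\mathbf c}. \tag{2}$$

An invertible preconditioner does not change the feasible set, so only the nodes matter. We write $\sigma_{s,1}(\tilde{\mathbf c})$ for the ℓ₁-distance from $\tilde{\mathbf c}$ to the $s$-sparse vectors.

**Definition 3.1.** $N_s(d,P)$ is the smallest number of nodes in $I^d$ for which every $s$-sparse $\tilde{\mathbf c}$ is the unique solution of (2).

**Definition 3.2.** A point $z_*\in I$ is *flat* if $|\psi_j(z_*)|=1$ for all $j\ge0$.

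For a probability vector $\mu=(\mu_0,\dots,\mu_J)$, put $\mu_{\mathbf k}=\prod_i\mu_{k_i}$ and

$$\rho(\mu)=\sup_{z\in I}\ \frac{\sum_{j\le J}\mu_j|\psi_j(z)|}{\sup_{i\ge0}|\psi_i(z)|}\in[0,1]. \tag{3}$$

The quotient is zero when its denominator is infinite. In Sections 3.1 and 3.2 the weights are assumed admissible.

### 3.1 Auxiliary Results

We first list the standard facts that will be used.

**Lemma 1** (Known results).

(a) *For a matrix $X$ and $0<p\le1$, let $S_p(X)$ be the sum of the $p$-th powers of its singular values. Then $S_p(X+Y)\le S_p(X)+S_p(Y)$* [16, Section IV.2]. *Moreover, with $\|\cdot\|$ the operator norm,*
$$S_p(UXV)\le\|U\|^p\|V\|^pS_p(X),\qquad S_p(X\oplus Y)=S_p(X)+S_p(Y),\qquad S_p(X)\le\operatorname{rank}(X)\|X\|^p.$$

(b) *For $n\ge k\ge1$, the uniform distance on $[-1,1]$ from $f\in C^k$ to the polynomials of degree at most $n$ is at most* [17, Chapter 4]
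$$\frac{(\pi/2)^k\sup|f^{(k)}|}{(n+1)n\cdots(n-k+2)}.$$

(c) *In case* (G), *$|\varphi_j(x)|\le1.09\,e^{x^2/4}$ and $\varphi_j'=\sqrt j\,\varphi_{j-1}$, and* [18, Chapter 22; 19, Chapter V]
$$\varphi_j(x)=\sum_{a=0}^j2^{-j/2}\binom ja^{1/2}\varphi_a(x/\sqrt2)\,\varphi_{j-a}(x/\sqrt2).$$

Let $\mathcal S$ consist of the sums of a polynomial and a compactly supported smooth function $h$ satisfying $\sup|h^{(k)}|\le C^{k+1}(k!)^2$ for some $C$ and all $k$. By Leibniz's rule, $\mathcal S$ is an algebra, and it is invariant under affine changes of variable. It contains a function $\eta$ that equals one on $[-1,1]$ and vanishes outside $(-2,2)$ [20, Sections 1.3–1.4].

We also need a second polynomial basis $t_a$ and a norm $\|\cdot\|_*$.

- In case (B), $t_a(\cos\vartheta)=\cos a\vartheta$, and $\|\cdot\|_*$ is the uniform norm on $I$.
- In case (G), $t_a(x)=\varphi_a(x/\sqrt2)$, and $\|\cdot\|_*$ is the $L^2(\nu)$ norm. These $t_a$ are orthonormal for the centered Gaussian measure of variance 2.

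In both cases $t_0=1$ and $\|f\|_{L^2(\nu)}\le\|f\|_*$. For $g\in\mathcal S$, let $\hat g_a$ be its coefficients in the orthogonal basis $t_a$. Given an integer $q$, put

$$\tilde g=\sum_{a\le q/2}\hat g_at_a,\qquad\tau(g)=\sum_{a\ge0}|\hat g_a|.$$

The map $g\mapsto\tilde g$ is linear, depends only on $g|_I$, and fixes polynomials of degree at most $q/2$.

**Lemma 2** (Polynomial cutoffs).

(a) *We have $\|t_at_b\|_*\le2$ and $\|t_at_b\|_1\le C_0(1+a+b)$, with $C_0$ independent of $a,b$.*

(b) *Every polynomial $e$ of degree at most $q$ can be written as $\sum_{a,b\le q}\beta_{ab}t_at_b$ with $|\beta_{ab}|\le2\|e\|_*$.*

(c) *If $g\in\mathcal S$, then $\tau(g)<\infty$, and $\|g-\tilde g\|_1\to0$ as $q\to\infty$.*

(d) *If $g,h\in\mathcal S$ and $gh=0$ on $I$, then $\|\tilde g\tilde h\|_*\le Ce^{-cq^{1/4}}$, with $C,c>0$ independent of $q$.*

*Proof.* (a) The first bound is clear in case (B). In case (G), Lemma 1(c) gives

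$$\int t_a^2t_b^2\,d\nu\le\frac{1.09^2}{\sqrt{2\pi}}\int t_b^2\,e^{-x^2/4}\,dx=1.09^2\sqrt2<4.$$

By Cauchy–Schwarz and admissibility, a polynomial $f$ of degree $n$ satisfies $\|f\|_1\le C(1+n)\|f\|_{L^2(\nu)}$. This gives the second bound.

(b) In case (B), use the Chebyshev expansion of $e$, with $b=0$. In case (G), expand $e$ in the $\varphi_j$ and apply the addition formula of Lemma 1(c), whose coefficients are at most one.

(c), (d) We claim that $|\hat g_a|\le Ce^{-ca^{1/4}}$ for $g\in\mathcal S$. We may assume that $g$ has compact support. For $1\le k\le a/2$,

$$|\hat g_a|\le2\pi^ka^{-k/2}\sup|g^{(k)}|.$$

In case (B) this follows from Lemma 1(b), since $|\hat g_a|$ is at most twice the uniform distance from $g$ to the polynomials of degree less than $a$. In case (G), the coefficient of $t_{a-k}$ in $g^{(k)}$ is $2^{-k/2}(a!/(a-k)!)^{1/2}\hat g_a$, and its modulus is at most $\sup|g^{(k)}|$.

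It follows that $|\hat g_a|\le2C(\pi Ck^2a^{-1/2})^k$. For large $a$, take $k=\lfloor a^{1/4}(e\pi C)^{-1/2}\rfloor$. This proves the claim.

The series for $g$ therefore converges absolutely, both pointwise on $I$ and in $\|\cdot\|_*$. By (a), $\|g-\tilde g\|_1\le C_0\sum_{a>q/2}(1+a)|\hat g_a|\to0$. If $gh=0$ on $I$, then

$$\tilde g\tilde h=-\sum_{\max(a,b)>q/2}\hat g_a\hat h_b\,t_at_b,$$

and (d) follows from (a). □

The next lemma says that, near each point, the $\psi_j$ agree with functions of small average norm.

**Lemma 3** (Local decomposition). *Let $\rho'>\rho(\mu)$. There are an integer $n$ and functions $\chi_r,\zeta_r,u_{rj},v_{rj}\in\mathcal S$, for $1\le r\le n$ and $0\le j\le J$, such that on $I$*

$$\sum_r\chi_r=1,\qquad\chi_r(1-\zeta_r)=0,\qquad\psi_j=u_{rj}+v_{rj},\qquad v_{rj}\zeta_r=0,$$

*and $\sum_j\mu_j\|u_{rj}\|_1<\rho'$ for each $r$.*

*Proof.* Let $E_i(f)$ be the $L^2(\nu)$ distance from $f$ to the polynomials of degree less than $2^i$. Cauchy–Schwarz on dyadic blocks gives

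$$\|f\|_1\le\|f\|_{L^2(\nu)}+C\sum_{i\ge0}2^{i(\gamma+1/2)}E_i(f).$$

Dominated convergence now yields the following criterion. If $\|f_\delta\|_{L^2(\nu)}\to0$ as $\delta\to0$, and $E_i(f_\delta)\le C2^{-i\beta}$ for $i\ge1$ uniformly in $\delta$, with $\beta>\gamma+1/2$, then $\|f_\delta\|_1\to0$.

Fix $z\in I$ and a polynomial $h$ with $h(z)=0$. For $0<\delta\le1$ let $f_\delta(x)=h(x)\eta((x-z)/\delta)$. This function is supported in an interval of length $4\delta$, and

$$|f_\delta|\le C\delta,\qquad|f_\delta'|\le C,\qquad|f_\delta''|\le C/\delta.$$

In case (B), Lemma 1(b) verifies the criterion with $\beta=1$. In case (G), the derivative formula gives

$$\sum_jj\langle f,\varphi_j\rangle^2=\|f'\|_{L^2(\nu)}^2,\qquad\sum_jj(j-1)\langle f,\varphi_j\rangle^2=\|f''\|_{L^2(\nu)}^2.$$

Hence $E_i(f_\delta)^2\le C2^{-i}\delta$ and $E_i(f_\delta)^2\le C4^{-i}/\delta$. Multiplying these bounds verifies the criterion with $\beta=3/4$. In both cases $\|f_\delta\|_1\to0$.

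By (3), there is an index $i$ such that the numbers $\lambda_j=\psi_j(z)/\psi_i(z)$ satisfy $\sum_j\mu_j|\lambda_j|<\rho'$. The polynomial $h_j=\psi_j-\lambda_j\psi_i$ vanishes at $z$. Define

$$u_j=\lambda_j\psi_i+h_j\,\eta\Big(\frac{x-z}\delta\Big),\quad v_j=\psi_j-u_j,\quad\zeta=\eta\Big(\frac{2(x-z)}\delta\Big),\quad\xi=\eta\Big(\frac{4(x-z)}\delta\Big).$$

For small $\delta$ we have $\sum_j\mu_j\|u_j\|_1<\rho'$. Also $v_j\zeta=0$, $\xi(1-\zeta)=0$, and $\xi=1$ near $z$.

In case (G) we also need a neighborhood of infinity. There we take

$$u_j=\psi_j\,(1-\eta(\delta x)),\quad v_j=\psi_j-u_j,\quad\zeta=1-\eta(\delta x/2),\quad\xi=1-\eta(\delta x/4).$$

As $\delta\to0$, the function $u_j$ tends to zero in $L^2(\nu)$ and $u_j''$ stays bounded in $L^2(\nu)$. The criterion with $\beta=1$ gives $\|u_j\|_1\to0$. The same support identities hold, and $\xi=1$ for $|x|\ge8/\delta$.

By compactness, finitely many of these functions $\xi_1,\dots,\xi_n$ have the property that at each point of $I$ one of them equals one. Set $\chi_r=\xi_r\prod_{r'<r}(1-\xi_{r'})$. Then $\sum_r\chi_r=1-\prod_r(1-\xi_r)=1$ on $I$. □

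### 3.2 Main Result: Functionals of Low Rank

For a linear functional $\Lambda$ on $Z_{2q}^m$, define

$$\|\Lambda\|_\infty=\max_{\mathbf k\in\{0,\dots,2q\}^m}|\Lambda(\Psi_{\mathbf k})|,\qquad H(\Lambda)=\big(\Lambda(t_{\mathbf a}t_{\mathbf b})\big)_{\mathbf a,\mathbf b\in\{0,\dots,q\}^m},$$

where $t_{\mathbf a}(z)=\prod_it_{a_i}(z_i)$. A point evaluation has a moment matrix $H$ of rank one. Hence any linear combination of $N$ point evaluations has $\operatorname{rank}H(\Lambda)\le N$, however large its coefficients are.

**Theorem 4** (Low-rank inequality). *Assume* (B) *or* (G), *with admissible weights, and let $\kappa>\rho(\mu)$. There are an integer $q\ge2J$ and a number $\alpha\ge1$ such that, for every $m\ge0$ and every linear functional $\Lambda$ on $Z_{2q}^m$,*

$$F(\Lambda):=\sum_{\mathbf k\in\{0,\dots,J\}^m}\mu_{\mathbf k}|\Lambda(\Psi_{\mathbf k})|\ \le\ \kappa^m\,\big(\operatorname{rank}H(\Lambda)\big)^\alpha\,\|\Lambda\|_\infty. \tag{4}$$

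*Proof.* The idea is to split each $\psi_j$ in the first variable into two parts. One part has small norm. The other vanishes on an interval that carries a fixed share of the singular values of $H(\Lambda)$.

*Step 1: parameters.* Write $\rho=\rho(\mu)$ and $\varepsilon=(\kappa-\rho)/4$. Apply Lemma 3 with $\rho'=\rho+\varepsilon$, and put $w_{rj}=\psi_j\chi_r$. Choose $B\ge1$ larger than all the numbers

$$\tau(u_{rj}),\quad\tau(v_{rj}),\quad\tau(w_{rj}),\quad\tau(\zeta_r),\quad\tau(1-\zeta_r),\quad\|v_{rj}\|_1.$$

Next choose $\alpha\ge1$ with

$$B\Big(1-\frac1{4n}\Big)^\alpha\le\varepsilon. \tag{5}$$

For $q\ge\max(2J,3)$, set $\theta=(\log q)^{-2}$ and $p=\theta/\alpha$. Let

$$\delta_q=(q+1)^2\max_e\,(2\|e\|_*)^p,$$

where $e$ ranges over the polynomials $\tilde v_{rj}\tilde\zeta_r$ and $\tilde w_{rj}(1-\tilde\zeta_r)$. By Lemma 2(d),

$$\log\delta_q\le2\log(q+1)+\frac{C-cq^{1/4}}{\alpha\log^2q}\longrightarrow-\infty.$$

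Since also $\theta\log q\to0$, Lemma 2(c) allows us to fix $q$ so large that, for all $r$ and $j$,

$$\sum_j\mu_j\|\tilde u_{rj}\|_1\le\rho+\varepsilon,\qquad\|\tilde v_{rj}\|_1\le B,\qquad(\rho+\varepsilon)^{1-\theta}B^\theta\le\rho+2\varepsilon, \tag{6}$$

$$(2B^2)^p+4\delta_q\le1+\frac1{4n},\qquad(\rho+3\varepsilon)\big(C_0(q+1)(2q+1)\big)^\theta\le\kappa. \tag{7}$$

None of these choices involves $m$ or $\Lambda$. Define $R(\Lambda)=S_p(H(\Lambda))$. By Lemma 1(a), $R$ is subadditive.

*Step 2: removing one variable.* Let $m\ge1$. For a univariate polynomial $g$ of degree at most $2q$, define a functional on $Z_{2q}^{m-1}$ by

$$\Lambda_g(f)=\Lambda\big(g(z_1)f(z_2,\dots,z_m)\big),$$

and write $H_g=H(\Lambda_g)$. Expanding $g$ in the $\psi_j$ gives

$$\|\Lambda_g\|_\infty\le\|g\|_1\|\Lambda\|_\infty. \tag{8}$$

The matrix $H(\Lambda)$ has blocks $H_{t_at_b}$. If $g=\sum_{a\le q}x_at_a$ and $h=\sum_{b\le q}y_bt_b$, it follows that

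$$H_{gh}=(x^T\otimes\mathrm{Id})\,H(\Lambda)\,(y\otimes\mathrm{Id}). \tag{9}$$

Taking $h=1$, we obtain

$$R(\Lambda_{\tilde u_{rj}})\le B^pR(\Lambda). \tag{10}$$

Equation (9) also gives $R(\Lambda_{t_at_b})\le R(\Lambda)$. Each polynomial $e$ in the definition of $\delta_q$ has degree at most $q$. Lemma 2(b) and subadditivity therefore give

$$R(\Lambda_e)\le\delta_qR(\Lambda). \tag{11}$$

*Step 3: disjoint supports.* Fix $r,j,j'$, and abbreviate $v=\tilde v_{rj}$, $w=\tilde w_{rj'}$, and $\zeta=\tilde\zeta_r$. Put $e=v\zeta$ and $e'=w(1-\zeta)$. Consider

$$X=\begin{pmatrix}H_{v(1-\zeta)}&H_{v\zeta}\\H_{w(1-\zeta)}&H_{w\zeta}\end{pmatrix}=\begin{pmatrix}H_v&0\\0&H_w\end{pmatrix}+\begin{pmatrix}-H_e&H_e\\H_{e'}&-H_{e'}\end{pmatrix}.$$

By (9), $X=(U^T\otimes\mathrm{Id})H(\Lambda)(V\otimes\mathrm{Id})$. The two columns of $U$ are the coefficient vectors of $v$ and $w$, and those of $V$ are the coefficient vectors of $1-\zeta$ and $\zeta$. Thus $\|U\|,\|V\|\le\sqrt2B$, and $S_p(X)\le(2B^2)^pR(\Lambda)$.

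Split the last matrix into its four blocks. Lemma 1(a), (11), and (7) give

$$R(\Lambda_{\tilde v_{rj}})+R(\Lambda_{\tilde w_{rj'}})\le\Big(1+\frac1{4n}\Big)R(\Lambda). \tag{12}$$

*Step 4: induction.* With $\kappa_1=\rho+3\varepsilon$, we claim that

$$F(\Lambda)\le\kappa_1^m\,\|\Lambda\|_\infty^{1-\theta}R(\Lambda)^\alpha. \tag{13}$$

For $m=0$, the functional is a number, and (13) is an equality because $p\alpha=\theta$. Let $m\ge1$, assume the claim for $m-1$, and write

$$G=\kappa_1^{m-1}\|\Lambda\|_\infty^{1-\theta}R(\Lambda)^\alpha.$$

We have $F(\Lambda)=\sum_j\mu_jF(\Lambda_{\psi_j})$.

Suppose first that $R(\Lambda_{\psi_j})\le R(\Lambda)/2$ for every $j\le J$. The induction hypothesis, (8), and (5) give $F(\Lambda)\le2^{-\alpha}G\le\varepsilon G\le\kappa_1G$.

Otherwise, $R(\Lambda_{\psi_{j'}})>R(\Lambda)/2$ for some $j'\le J$. Since $J\le q/2$, we have $\psi_{j'}=\sum_r\tilde w_{rj'}$. By subadditivity, some $r$ satisfies $R(\Lambda_{\tilde w_{rj'}})\ge R(\Lambda)/(2n)$. For this $r$, inequality (12) yields

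$$R(\Lambda_{\tilde v_{rj}})\le\Big(1-\frac1{4n}\Big)R(\Lambda)\qquad\text{for every }j\le J.$$

Now write $\psi_j=\tilde u_{rj}+\tilde v_{rj}$ and apply the induction hypothesis to both parts. By (8) and (10),

$$F(\Lambda)\le G\sum_j\mu_j\Big[\|\tilde u_{rj}\|_1^{1-\theta}B^\theta+\|\tilde v_{rj}\|_1^{1-\theta}\Big(1-\frac1{4n}\Big)^\alpha\Big].$$

By concavity and (6), the first terms sum to at most $\rho+2\varepsilon$. By (5) and (6), the second terms sum to at most $\varepsilon$. This proves (13).

*Step 5: returning to the rank.* By Lemma 2(a), every entry of $H(\Lambda)$ has modulus at most $(C_0(2q+1))^m\|\Lambda\|_\infty$. The matrix has order $(q+1)^m$. Lemma 1(a) therefore gives

$$R(\Lambda)^\alpha\le(\operatorname{rank}H(\Lambda))^\alpha\,\big(C_0(q+1)(2q+1)\big)^{m\theta}\,\|\Lambda\|_\infty^\theta.$$

Substituting this into (13) and using (7) proves (4). □

By duality, Theorem 4 produces interpolants of very small norm.

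**Corollary 5** (Interpolants of small norm). *Let $\kappa,q,\alpha$ be as in Theorem 4. For any $N$ nodes in $\mathbb R^m$, define*

$$D(\mathbf k)=\min\{\|g\|_1:\ g\in Z_{2q}^m,\ g=\Psi_{\mathbf k}\text{ at all the nodes}\}.$$

*Then $\sum_{\mathbf k}\mu_{\mathbf k}D(\mathbf k)\le N^{\alpha+1}\kappa^m$. If $\mu$ is a point mass, $N^{\alpha+1}$ may be replaced by $N^\alpha$.*

*Proof.* Let $\mathcal M$ be the span of the $N$ evaluation functionals on $Z_{2q}^m$. Linear programming duality gives

$$D(\mathbf k)=\max\{|\Lambda(\Psi_{\mathbf k})|:\ \Lambda\in\mathcal M,\ \|\Lambda\|_\infty\le1\}.$$

For a point mass, apply (4) to a maximizer.

In general, choose a basis $\Lambda_1,\dots,\Lambda_{N'}$ of $\mathcal M$ in its unit ball with maximal absolute determinant (an Auerbach basis). Here $N'\le N$. By Cramer's rule, every element of the unit ball has coordinates of modulus at most one in this basis. Hence $D(\mathbf k)\le\sum_i|\Lambda_i(\Psi_{\mathbf k})|$. Average over $\mathbf k$ and apply (4) to each $\Lambda_i$. □

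### 3.3 Main Result: The Recoverability Dichotomy

**Theorem 6** (Dichotomy). *Assume* (B) *or* (G), *and let $d,P\ge1$.*

(i) *Suppose that the weights are admissible and there is no flat point. There are $c_1,c_2>0$, depending only on $\nu$ and $\omega$, such that*

$$N_1(d,P)\ge c_1e^{c_2\min(d,P)}. \tag{14}$$

*Moreover, consider a deterministic algorithm that evaluates the target at no more than $N$ points of $\mathbb R^d$, possibly chosen adaptively. If its output $\mathbf c$ satisfies*

$$\|\mathbf c-\tilde{\mathbf c}\|_2\le K\sigma_{1,1}(\tilde{\mathbf c})\qquad\text{for all }\tilde{\mathbf c}\in\mathbb R^M, \tag{15}$$

*then $N\ge c_1e^{c_2\min(d,P)}/(K+1)$.*

(ii) *Suppose that there is a flat point, with no condition on the growth of the weights. For every $s\ge1$ there is a set of at most $(1+dP)^s$ nodes in $I^d$ on which every solution of* (2) *satisfies*

$$\|\mathbf c-\tilde{\mathbf c}\|_1\le4d\,\sigma_{s,1}(\tilde{\mathbf c})\qquad\text{for all }\tilde{\mathbf c}\in\mathbb R^M.$$

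*In particular, $N_s(d,P)\le(1+dP)^s$.*

*Proof.* (i) The equation $|\psi_1(z)|=1$ has two real solutions, and neither is a flat point. Hence there is $J\ge1$ such that, at every $z\in I$, the numbers $|\psi_0(z)|,\dots,|\psi_J(z)|$ are not all equal. The ratio of their mean to their maximum is continuous and less than one. In case (G) it tends to $1/(J+1)$ as $|z|\to\infty$. The uniform vector $\mu$ on $\{0,\dots,J\}$ therefore has $\rho(\mu)<1$.

Fix $\kappa\in(\rho(\mu),1)$, take $q$ and $\alpha$ from Theorem 4, and set

$$m=\min\big(d,\lfloor P/(2q)\rfloor\big)\ge\frac{\min(d,P)}{2q}-1.$$

Given $N$ nodes in $\mathbb R^d$, apply Corollary 5 to their first $m$ coordinates. It provides an index $\mathbf k\in\{0,\dots,J\}^m$ and a polynomial $g\in Z_{2q}^m\subset W_P^d$ such that

$$g=\Psi_{\mathbf k}\ \text{at all the nodes},\qquad\|g\|_1\le\epsilon:=N^{\alpha+1}\kappa^m. \tag{16}$$

If (2) recovers $\Psi_{\mathbf k}$, then $\epsilon\ge1$. This gives (14) with

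$$c_1=\kappa^{1/(\alpha+1)},\qquad c_2=\frac{\log(1/\kappa)}{2q(\alpha+1)}.$$

For the second assertion we use the usual null space argument [21]. Run the algorithm on the zero polynomial. By (15), its output is zero. Apply (16) to the nodes it used. The polynomial $\Psi_{\mathbf k}-g$ produces the same queries, the same data, and hence the same output. Its coefficient vector has Euclidean norm at least $1-\epsilon$ and one-term error at most $\epsilon$. Thus $1-\epsilon\le K\epsilon$, so $\epsilon\ge1/(K+1)$, which implies the stated bound.

(ii) Let $z_*$ be flat, and choose distinct points $x_0=z_*,x_1,\dots,x_P\in I$. Take as nodes all points of $\{x_0,\dots,x_P\}^d$ with at most $s$ coordinates different from $z_*$. Their number is $\sum_{i\le s}\binom diP^i\le(1+dP)^s$.

Let $v=\sum v_{\mathbf k}\Psi_{\mathbf k}\in W_P^d$ vanish at these nodes. Put $y_{\mathbf k}=v_{\mathbf k}\Psi_{\mathbf k}(z_*,\dots,z_*)$, so that $|y_{\mathbf k}|=|v_{\mathbf k}|$. Let $T$ be a set of at most $s$ coordinates, and fix the remaining variables at $z_*$. The resulting polynomial vanishes on a full tensor grid, so it is zero. Comparing coefficients gives

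$$\sum_{\mathbf k:\ \mathbf k_T=\mathbf a_T}y_{\mathbf k}=0\qquad\text{for every }\mathbf a. \tag{17}$$

Let $S$ be a set of at most $s$ multi-indices. There is a set $T_0$ of at most $s-1$ coordinates on which the elements of $S$ are pairwise distinct. To find it, add coordinates one at a time, each separating a further pair. Define

$$Y(\mathbf k)=\sum_{\mathbf a\in S}\operatorname{sgn}(y_{\mathbf a})\,\mathbf 1[\mathbf k_{T_0}=\mathbf a_{T_0}]\ \frac1d\sum_{i=1}^d\mathbf 1[k_i=a_i].$$

By (17), $\sum_{\mathbf k}Y(\mathbf k)y_{\mathbf k}=0$. On $S$ we have $Y(\mathbf a)=\operatorname{sgn}(y_{\mathbf a})$, and off $S$ we have $|Y|\le1-1/d$. Therefore

$$\|v_S\|_1\le(1-1/d)\|v_{S^c}\|_1.$$

Now take $v=\mathbf c-\tilde{\mathbf c}$, and let $S$ index the $s$ largest entries of $\tilde{\mathbf c}$. Minimality of $\mathbf c$ gives $\|v_{S^c}\|_1\le\|v_S\|_1+2\sigma_{s,1}(\tilde{\mathbf c})$. Hence $\|v_{S^c}\|_1\le2d\,\sigma_{s,1}(\tilde{\mathbf c})$, and the result follows. □

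The estimate $\|\mathbf c-\tilde{\mathbf c}\|_2\le K\sigma_{s,1}(\tilde{\mathbf c})/\sqrt s$ implies (15) for every $s\ge1$. The restricted isometry argument of [3] gives this estimate for all $\tilde{\mathbf c}$ at once. Part (i) therefore applies to any deterministic method with the same guarantee.

Part (i) also holds, with different constants, when gradients are observed. A combination of the value and first derivatives at one node has a moment matrix of rank at most two, by the product rule. In Corollary 5, the factor $N^{\alpha+1}$ is then replaced by $(m+1)N(2N)^\alpha$.

### 3.4 Main Result: Collapse in the Legendre Basis

In the setting of [3], we can identify the targets that are lost and the rate at which they are lost.

**Theorem 7** (Legendre collapse). *Let $\nu$ be uniform on $[-1,1]$, let $\omega\equiv1$, and let $\sqrt\pi/2<\kappa<1$. There are $q$ and $\alpha$, depending only on $\kappa$, with the following properties.*

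(a) *For every $m$ and any $N$ nodes in $\mathbb R^m$, some $g\in Z_{2q}^m$ equals one at all the nodes and satisfies $\|g\|_1\le N^\alpha\kappa^m$. This is false for $\kappa<\sqrt\pi/2$, whatever $q$ and $\alpha$ are.*

(b) *If $d\ge P$ and the target has total degree at most $P/2$, then on any $N$ nodes every solution of* (2) *satisfies*

$$\|\mathbf c\|_1\le N^\alpha\kappa^{\lfloor P/(4q)\rfloor}\|\tilde{\mathbf c}\|_1.$$

(c) *Let $\epsilon=N^\alpha\kappa^m$. Every deterministic integration algorithm using $N$ function values has worst-case error at least $(1-\epsilon)/(1+\epsilon)$ on the class $\{f\in Z_{2q}^m:\|f\|_1\le1\}$.*

*Proof.* Take $\mu$ to be the point mass at $0$, so that $\rho(\mu)^{-1}=\inf_z\sup_j|\varphi_j(z)|$. At $z=\pm1$ the supremum is infinite. For $0<\vartheta<\pi$, Laplace's formula [19, Theorem 8.21.2] states that

$$\varphi_j(\cos\vartheta)=\Big(\frac4{\pi\sin\vartheta}\Big)^{1/2}\cos\Big(\big(j+\tfrac12\big)\vartheta-\frac\pi4\Big)+o(1).$$

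Let $j\to\infty$ along a sequence with $j\vartheta\to0$ modulo $2\pi$. Then

$$\varphi_j(\cos\vartheta)^2\to\frac4\pi\cdot\frac{1+\sin\vartheta}{2\sin\vartheta}\ge\frac4\pi.$$

Thus $\rho(\mu)\le\sqrt\pi/2$, and Corollary 5 proves the first statement of (a).

Bernstein's inequality, in the form used in [3, Lemma 4], gives $|\varphi_j(0)|\le2/\sqrt\pi$ for all $j$. If the origin is the only node, then $1=g(0)\le(2/\sqrt\pi)^m\|g\|_1$. This proves the second statement.

For (b), put $m=\lfloor P/(4q)\rfloor$. Each $\mathbf k$ with $|\mathbf k|\le P/2$ has at least $d-P/2\ge m$ zero entries. Apply (a) in $m$ of the corresponding variables, obtaining $g_{\mathbf k}$. The product $\Psi_{\mathbf k}g_{\mathbf k}$ has degree at most $P/2+2qm\le P$ and agrees with $\Psi_{\mathbf k}$ at the nodes. Its norm is $\|g_{\mathbf k}\|_1$, since the factors involve disjoint variables. Hence $\sum\tilde c_{\mathbf k}\Psi_{\mathbf k}g_{\mathbf k}$ is feasible for (2) and has norm at most $N^\alpha\kappa^m\|\tilde{\mathbf c}\|_1$.

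For (c), apply (a) to the nodes used on the zero function. The functions $\pm(1-g)/(1+\epsilon)$ belong to the class and vanish at those nodes. Since $|\int g\,d\nu^{\otimes m}|\le\|g\|_1\le\epsilon$, their integrals differ by at least $2(1-\epsilon)/(1+\epsilon)$. □

Part (a) says that, on the exponential scale, $e^{o(m)}$ nodes constrain an interpolant of the constant function no more than the single node at the origin does. It holds for every node set, so it holds with probability one under every sampling distribution. Part (b) remains true when the constraint in (2) is relaxed to a de-noising constraint, because this only enlarges the feasible set.

## 4. EXAMPLES

Since the results concern all node sets, we illustrate them by examples rather than by numerical tests.

### 4.1 Unweighted Minimization

Let $\omega\equiv1$, and let $w$ be the input standardized to mean zero and variance one. If $m_3$ and $m_4$ are its third and fourth moments, then

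$$\varphi_1=w,\qquad\varphi_2=\frac{w^2-m_3w-1}{\sqrt{m_4-m_3^2-1}}.$$

A flat point has $w=\pm1$ and $|\varphi_2|=1$, which forces $m_4=1+2m_3^2$. A symmetric measure has $m_3=0$ and $m_4>1$, so it has no flat point. Theorem 6(i) thus covers the Legendre, Gegenbauer, and Hermite bases, and the Chebyshev bases of the first and second kinds.

For Legendre polynomials, combining (14) with (1) at $s=2$ gives

$$c_1e^{c_2\min(d,P)}\le N_1(d,P)\le C\,3^{\min(d,P)}\log M.$$

When $d=P$ we have $M\le4^P$, so a fixed positive power of $M$ nodes is necessary. For these spaces and unweighted ℓ₁-minimization, the answer to the question in [6] is therefore negative.

The other alternative also occurs. The measure $d\nu=\pi^{-1}\sqrt{(1+x)/(1-x)}\,dx$ has the orthonormal polynomials

$$\varphi_j(\cos\vartheta)=\frac{\cos((j+\frac12)\vartheta)}{\cos(\vartheta/2)},$$

so $z_*=1$ is flat and $N_1(d,P)\le1+dP$. Yet for $P\ge d$ the optimal coherence parameter $\int\max_{\mathbf k}\Psi_{\mathbf k}^2\,d\nu^{\otimes d}$ of [4, 6] is at least $(\int\max(1,\varphi_1^2)\,d\nu)^d$. This parameter is thus exponentially large on both sides of the dichotomy.

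### 4.2 Weighted Minimization

Consider Legendre polynomials with $\omega_j=(2j+1)^\gamma$ and $0\le\gamma\le1/2$. At a flat point, the condition for $j=1$ gives $3z^2=9^\gamma$. The condition for $j=2$ then reads

$$(9/5)^\gamma-5^{-\gamma}=2/\sqrt5.$$

The left side is strictly increasing, and equality holds at $\gamma=1/2$. Every $\gamma<1/2$ therefore falls under Theorem 6(i). For $\gamma=1/2$, the point $z_*=1$ is flat. The weights $\omega_j=\sup|\varphi_j|$ of [7, 8] are thus the first in this scale to escape the exponential lower bound at fixed sparsity.

### 4.3 Integration

For bounded-degree trigonometric polynomials with summable coefficients, deterministic recovery and integration require only polynomially many values in the dimension [22]. Theorem 7(c) shows that this fails in the orthonormal Legendre basis at a sufficiently large fixed degree per variable. On the same class, Monte Carlo integration has root mean square error at most $N^{-1/2}$.

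## 5. SUMMARY

For Gaussian or compactly supported inputs with infinite support, and for admissible product weights, a univariate condition decides whether ℓ₁-minimization at fixed sparsity suffers from the curse of dimensionality. With a flat point, polynomially many nodes suffice. Without one, every successful node set has size exponential in $\min(d,P)$. In particular, the bounds of Yan, Guo, and Xiu have the correct type of growth, and no sampling strategy or preconditioner can make them polynomial.

The results have several limits. The constant $c_2$ given by the proof is very small, and its best value is open. We do not prove that the exponential factor must multiply $s$ in a lower bound. The upper bound in the flat case is polynomial only for fixed $s$ and concerns exact data. Finally, the lower bounds do not cover other decoders designed only for exactly sparse targets, other randomized decoders with a guarantee for each fixed target, or methods that assume a lower-set support.
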